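# An Exact Formula for the Distance from a Real Normal Matrix to the Real Normal Matrices with Specified Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared Frobenius distance from a real normal $n\times n$ matrix to the real normal matrices with a prescribed spectrum is expressed exactly as a minimum over explicit doubly stochastic matrices. The permutations of the Wielandt-Hoffman Theorem are supplemented by blocks of Cauchy type, which depend on at most $n-1$ angles in all. The proof identifies the stationary values with areas of bordered Riemann surfaces and shows that only discs are needed. As consequences, the spectra for which real matrices attain the Wielandt-Hoffman bound are characterized, and the largest ratio of the distance to that bound is found to be $1/(\sqrt n\sin(\pi/2n))$. When one conjugate pair is prescribed, the problem is reduced to concave maximizations in at most two variables.

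## 1 Introduction

A real normal matrix is determined by its eigenvalues up to orthogonal similarity. The distance between two such similarity classes is therefore a function of two lists of numbers, $\lambda=(\lambda_1,\dots,\lambda_n)$ and $\mu=(\mu_1,\dots,\mu_n)$. For unitary similarity and the Frobenius norm this function is known. By the Wielandt-Hoffman Theorem [8] it is the eigenvalue variation $d_0$, where

$$d_0(\lambda,\mu)^2:=\min_\sigma\sum_{i=1}^n|\lambda_{\sigma(i)}-\mu_i|^2. \tag{1}$$

We study the real version of this question, posed by Chu [2].

**Problem A** Let $\Lambda,A\in\mathbb R^{n\times n}$ be normal, with eigenvalues $\lambda$ and $\mu$. Minimize over $Q\in O(n)$ the function

$$F(Q):=\tfrac12\|Q^T\Lambda Q-A\|^2. \tag{2}$$

We write $\min F=\frac12d(\lambda,\mu)^2$, so that $d\ge d_0$.

For two symmetric matrices the solution is obtained by sorting the eigenvalues [1, 3]. Theorems 3.1, 3.2 and 4.1 of [2] treat cases in which one of the matrices is symmetric. When both have nonreal eigenvalues, [2] gives a sufficient condition for a local minimum and a numerical example with $d>d_0$, and leaves the problem open. Gradient flows for general orbit problems were developed in [10]. The recent reductions to eigenvalues in [11, 12] cover complex normal, real symmetric and real skew-symmetric matrices, but do not apply to Problem A in general.

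Our main result, Theorem 3.1, holds for all real normal $\Lambda$ and $A$. It states that $d^2$ is the least value of $\sum P_{ij}|\lambda_i-\mu_j|^2$ over an explicit family of doubly stochastic matrices $P$, and it constructs a least squares approximation from the best $P$. The $n(n-1)/2$ variables of $O(n)$ are thereby replaced by a discrete choice and at most $n-1$ angles. We make no claim about the complexity of this minimization in general, and we do not treat non-normal $A$.

Our approach starts from the first order condition of [2], which turns out to say that a certain pencil is normal on the unit circle. Commuting pencils are also derived from stationarity, for a determinantal problem, in [15]. The correspondence between such matrix functions and Riemann surfaces is due to Yakubovich [14], building on Xia [13]. Lemmas 2.3 and 2.4 are a real, linear version of it, proved here in the form we need. The weights of Lemma 2.1 are classical in the theory of rank one perturbations [4, 6], and Lemma 2.2 is close to Cruse's work on centrosymmetric matrices [5]. The main new step is the elimination of all surfaces other than discs, in Lemmas 2.5 and 3.1. We then compare $d$ with $d_0$, and finally we solve the case of one conjugate pair considered in [2].

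## 2 Preliminaries

All lists and sublists are assumed invariant under complex conjugation, and repetitions are allowed. A *realization* of $(\lambda,\mu)$ consists of real normal matrices $X,Y$ with eigenvalues $\lambda,\mu$. Thus $d$ is the least value of $\|X-Y\|$. If $u_i$ and $v_j$ are orthonormal eigenvectors of $X$ and $Y$, then

$$\|X-Y\|^2=\sum_{i,j}|u_i^*v_j|^2\,|\lambda_i-\mu_j|^2. \tag{3}$$

A *node system* of order $m$ consists of $2m$ distinct points $s_1,\dots,s_m,t_1,\dots,t_m$ of the unit circle such that the $s_i$ alternate with the $t_j$ and each of the two sets is closed under conjugation. Both $1$ and $-1$ are nodes, since otherwise two conjugate nodes would be adjacent. So there are $m-1$ free angles. With $p(z)=\prod(z-s_i)$ and $q(z)=\prod(z-t_j)$, define

$$P_{ij}:=-\frac{p(t_j)\,q(s_i)}{p'(s_i)\,q'(t_j)\,(s_i-t_j)^2}. \tag{4}$$

We use two kinds of building blocks.

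- A *chain* of order $m$ is a node system with an entry $\lambda_i$ of $\lambda$ attached to each $s_i$ and an entry $\mu_j$ of $\mu$ attached to each $t_j$. Conjugate nodes must carry conjugate numbers, so $\pm1$ carry real numbers. The *cost* of the chain is $\sum_{i,j}P_{ij}|\lambda_i-\mu_j|^2$.
- A *couple* consists of two entries $\alpha,\bar\alpha$ of $\lambda$ and two entries $\beta,\bar\beta$ of $\mu$. Its cost is $2|\alpha-\beta|^2$. Two equal real entries may serve as a conjugate pair.

An *arrangement* distributes the entries of both lists among chains and couples, using each entry once. Its cost is the sum of the costs of its pieces.

**Lemma 2.1** *For every node system there are $U,V\in O(m)$ with eigenvalues $s_i$ and $t_j$ and with $\operatorname{rank}(U-V)=1$, whose unit eigenvectors satisfy $|u_i^*v_j|^2=P_{ij}$. In particular, $P$ is doubly stochastic and has positive entries.*

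(pf): Since $-1$ belongs to exactly one of the two sets, $\prod t_j=-\prod s_i$. Hence $q/p$ equals $1$ at $\infty$, equals $-1$ at $0$, and is purely imaginary on the circle. It follows that

$$\frac{q(z)}{p(z)}=\sum_i c_i\frac{z+s_i}{z-s_i},\qquad c_i\in\mathbb R,\qquad \sum_i c_i=1.$$

There is exactly one simple zero between consecutive poles, so the $c_i$ have the same sign and are positive. Conjugate nodes have equal $c_i$.

Choose $U\in O(m)$ with eigenvalues $s_i$, and choose conjugate unit eigenvectors for conjugate nodes. Then $x=\sum\sqrt{c_i}\,u_i$ is a real unit vector. Put $y=2Ux$ and $V=U-yx^T\in O(m)$. Then

$$\frac{\det(zI-V)}{p(z)}=1+x^T(zI-U)^{-1}y=\frac{q(z)}{p(z)},$$

so $V$ has eigenvalues $t_j$. Likewise $p/q=1-x^T(zI-V)^{-1}y$. Taking residues gives

$$(x^Tu_i)(u_i^*y)=\frac{q(s_i)}{p'(s_i)},\qquad (x^Tv_j)(v_j^*y)=-\frac{p(t_j)}{q'(t_j)}.$$

Now multiply the identities $(s_i-t_j)u_i^*v_j=(u_i^*y)(x^Tv_j)$ and $(s_i-t_j)v_j^*u_i=(v_j^*y)(x^Tu_i)$. ∎

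A chain is realized by $\sum\lambda_iu_iu_i^*$ and $\sum\mu_jv_jv_j^*$, which are real polynomials in $U$ and $V$. A couple is realized by two commuting $2\times2$ matrices. Taking direct sums and using (3), we obtain

$$d^2\le\text{the cost of any arrangement}. \tag{5}$$

Suppose next that each list has been divided into conjugate pairs and real singletons. A *polygon* of order $m$ is a sequence $z_k$, $k\in\mathbb Z/2m\mathbb Z$, taken alternately from the two lists, in which $z_0,z_m$ are singletons and $(z_k,z_{-k})$ is one of the pairs for $0<k<m$. Its *energy* is $\sum_{k=0}^{m-1}|z_{k+1}-z_k|^2$.

**Lemma 2.2** *The entries can be distributed among couples and polygons whose costs and energies add up to at most $d_0^2$. If both lists can be divided entirely into pairs, or if one list is real, then some arrangement of couples and chains of order at most $2$ has cost $d_0^2$, and $d=d_0$.*

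(pf): Take the pairs and singletons as vertices, each represented by its member in the closed upper half-plane. An optimal permutation in (1) defines a bipartite multigraph with $n$ edges. Weight each edge by the squared distance between the representatives of its ends. The total weight is at most $d_0^2$.

Pairs have degree two and singletons have degree one, so the components are paths and even cycles. A path gives a polygon whose energy is its weight. A cycle is the union of two perfect matchings, and the lighter one gives couples whose total cost is at most the weight of the cycle.

If there are no singletons, there are no paths. If one list is real, regard all its entries as singletons. Then every polygon has order at most $2$. Such a polygon is a chain whose cost equals its energy, because the weights are $1$ for $m=1$ and $\frac12$ for $m=2$. Finally use (5) and $d\ge d_0$. ∎

We turn to the first order condition. By [2, Lemma 2.1 and (14)], $Q$ is stationary for $F$ if and only if the commutator $[Q^T\Lambda Q,A^T]$ is symmetric. Accordingly we call a realization *stationary* if $[X,Y^T]$ is symmetric. Put

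$$C=\tfrac12(X+Y),\quad D=\tfrac12(X-Y),\quad N(\omega)=C+\omega D,\quad M(\omega)=\omega C^T+D^T.$$

With $\kappa=(1-\omega)/(1+\omega)$ we have

$$N(\omega)=\tfrac{1+\omega}2(X+\kappa Y),\qquad M(\omega)=\tfrac{1+\omega}2(X^T-\kappa Y^T), \tag{6}$$

and

$$[X+\kappa Y,\,X^T-\kappa Y^T]=\kappa\left([X,Y^T]^T-[X,Y^T]\right). \tag{7}$$

On the unit circle $M(\omega)=\omega N(\omega)^*$. So a realization is stationary exactly when $N(\omega)$ is normal for all $|\omega|=1$.

We describe the eigenvalues of such a pencil geometrically. Holomorphic functions and forms on a bordered surface are understood to be holomorphic across the border. A *bridge* between $\lambda$ and $\mu$ is a compact bordered Riemann surface $\Sigma$, possibly disconnected, with an anticonformal involution $\tau$ and holomorphic functions $w,f,h$ such that:

1. $w$ is an $n$-sheeted branched covering of the closed unit disc, unbranched on $\partial\Sigma=\{|w|=1\}$;
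2. $h=w\bar f$ on $\partial\Sigma$;
3. $w\circ\tau=\bar w$ and $f\circ\tau=\bar f$;
4. the values of $f$ on $w^{-1}(1)$ and on $w^{-1}(-1)$ form the lists $\lambda$ and $\mu$.

We let $\operatorname{area}\Sigma:=\frac1{2i}\int_{\partial\Sigma}\bar f\,df$, the area of the image of $f$ counted with multiplicity. A stationary realization *belongs to* $\Sigma$ if, for every $|\omega|=1$, the eigenvalues of $N(\omega)$ are the values of $f$ on $w^{-1}(\omega)$.

**Lemma 2.3** *Every stationary realization belongs to a bridge. If it belongs to $\Sigma$, then*

$$\|X-Y\|^2=\frac4\pi\operatorname{area}\Sigma. \tag{8}$$

(pf): If a holomorphic matrix function is normal along an arc, its eigenvalues and eigenprojections are holomorphic at each point of the arc [9, Theorem II.1.10].

Factor $\det(zI-N(w))$ into irreducible polynomials monic in $z$. For each factor, repeated according to its multiplicity, take its compact Riemann surface, with the meromorphic functions $w$ and $f=z$. Let $\Sigma$ be the part of their disjoint union where $|w|\le1$. By the theorem just quoted, $w$ is unbranched on the border. The function $f$ is bounded on $\Sigma$. The determinant has real coefficients, so conjugation of $(z,w)$ defines $\tau$.

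On the surface of a factor of multiplicity $r$, the spectral projection $\Pi$ of $N(w)$ for the eigenvalue $f$ has rank $r$ off a finite set and is rational in $w$ and $f$. Put $h=\operatorname{tr}(M(w)\Pi)/r$. Then $h=w\bar f$ on the border. The function $\det(hI-M(w))$ vanishes there, hence identically. So $h$ is bounded and holomorphic on $\Sigma$.

For (8), write locally $N=\sum f_k\Pi_k$ along the circle. Since $\Pi_kN'\Pi_k=f_k'\Pi_k$, the sum of $\bar f\,df$ over a fibre is $\operatorname{tr}(N^*N')\,d\omega$. Hence

$$\operatorname{area}\Sigma=\frac1{2i}\oint\operatorname{tr}\left((C^T+\bar\omega D^T)D\right)d\omega=\pi\|D\|^2.\qquad∎$$

**Lemma 2.4** *To every bridge there belongs a stationary realization.*

(pf): Fix a positive, real analytic, $\tau$-invariant weight $\rho$ on $\partial\Sigma$, and put

$$\langle e,e'\rangle=\frac1{2\pi i}\int_{\partial\Sigma}e\,\overline{e'}\,\rho\,\frac{dw}w.$$

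Let $W$ be the space of holomorphic functions $e$ for which $\bar e\rho\,dw$ extends from $\partial\Sigma$ to a holomorphic 1-form $e^\sharp$ on $\Sigma$. By Cauchy's theorem,

$$\langle wg,e\rangle=0\quad\text{for all $e\in W$ and all holomorphic $g$}. \tag{9}$$

Consider a component of $\Sigma$ with $n_0$ sheets and Euler characteristic $\chi$. Its double has genus $1-\chi$. On this component the elements of $W$ are the sections of a line bundle on the double. The bundle is trivial on the component and canonical on the mirror image, and $e$ is glued to $e\rho\,d\bar w$. Since $\rho>0$, its degree is the number of zeros of $dw$ on the component, namely $n_0-\chi$. The Riemann-Roch theorem gives at least $n_0$ independent sections. Thus $\dim W\ge n$.

The antiunitary involution $e\mapsto\overline{e\circ\tau}$ preserves $W$. Choose an orthonormal basis $e_j$ of $W$ fixed by it. For $|\omega|=1$ and $w^{-1}(\omega)=\{\zeta_1,\dots,\zeta_n\}$, let

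$$E(\omega)=\left(\sqrt{\rho(\zeta_i)}\,e_j(\zeta_i)\right)_{i,j}.$$

For a continuous function $\varphi$ on the border, the $l$th Fourier coefficient of the $(k,j)$ entry of $E^*\operatorname{diag}(\varphi(\zeta_i))E$ is $\langle w^{-l}\varphi e_j,e_k\rangle$.

For $\varphi=1$, (9) and its conjugate give $E^*E=I$. Hence $\dim W=n$ and $E(\omega)$ is unitary. For $\varphi=f$ the coefficients with $l<0$ vanish by (9). So do those with $l\ge2$, whose conjugates are $\langle w^{l-1}he_k,e_j\rangle$. The remaining coefficients are real, because the involution fixes $w$, $f$ and the $e_j$. Therefore

$$E(\omega)^*\operatorname{diag}(f(\zeta_i))\,E(\omega)=C+\omega D \tag{10}$$

with real $C,D$. Take $X=C+D$ and $Y=C-D$. ∎

The freedom in the weight $\rho$ detects the topology of $\Sigma$.

**Lemma 2.5** *Suppose the bridge $\Sigma$ is connected and is not a disc, and $\tau$ fixes a point of $\partial\Sigma$. Then a stationary realization belonging to $\Sigma$ can be chosen so that, for some $|\omega|<1$, the matrices $N(\omega)$ and $M(\omega)$ have a common eigenvector $u$ with $u^Tu=0$.*

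(pf): In the preceding construction, form the row $\mathbf e=(e_j)$ and the column $\mathbf e^\sharp=(e_j^\sharp)$. By (10),

$$\mathbf eN(w)=f\mathbf e,\quad \mathbf eM(w)=h\mathbf e,\quad N(w)\mathbf e^\sharp=f\mathbf e^\sharp,\quad M(w)\mathbf e^\sharp=h\mathbf e^\sharp$$

on the border, and hence on $\Sigma$.

Neither vector vanishes at an interior point. Indeed, let $|\omega|<1$ and $e\in W$. If $e$ or $e^\sharp$ is divisible by $w-\omega$, then

$$0=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e\,e^\sharp}{w-\omega}=\left\langle\frac e{1-\omega\bar w},e\right\rangle .$$

Since $\operatorname{Re}(1-\omega\bar w)^{-1}>0$, this forces $e=0$. So restriction to the divisor $w^{-1}(\omega)$, which has degree $n$, is injective on each of the $n$-dimensional spaces $W$ and $\{e^\sharp:e\in W\}$. It is therefore surjective, which proves the claim.

Put $S_\rho=\sum e_j^2$ and $T_\rho=\sum(e_j^\sharp)^2$. An interior zero of $T_\rho$ supplies the required $u$. So does an interior zero of $S_\rho$, after we pass to $(X^T,Y^T)$, which also belongs to $\Sigma$. Suppose that no weight produces such a zero.

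The fixed set of $\tau$ consists of circles and at least one arc, so its Euler characteristic is positive. By the Lefschetz formula for an involution, this characteristic equals $1-\operatorname{tr}(\tau^*|H^1(\Sigma;\mathbb R))$. Since $H^1\ne0$, there is a class $c\ne0$ with $\tau^*c=-c$. Scale it so that some period lies outside $\pi\mathbb Z$.

On an open Riemann surface, holomorphic 1-forms exist with arbitrary periods [7, Theorem 28.6]. On a slight enlargement of $\Sigma$, take such a form $\alpha$ with class $ic/2$. Then $\psi_0=\operatorname{Re}\int\alpha$ is single-valued. The harmonic function $\psi=\psi_0+\psi_0\circ\tau$ is $\tau$-invariant, and its conjugate differential $*d\psi$ has class $c$.

Take $\rho=e^\psi$ and consider the meromorphic function

$$\varphi=\frac{T_\rho\,S_1}{T_1\,S_\rho}.$$

On the border $T_\rho=\overline{S_\rho}\,\rho^2dw^2$, so $|\varphi|=e^{2\psi}$ there. In particular $\varphi$ has no zeros or poles on the border, and by assumption it has none inside. Hence $\log|\varphi|=2\psi$ on $\Sigma$. Then $*d\psi=\frac12\,d\arg\varphi$ has all its periods in $\pi\mathbb Z$, a contradiction. ∎

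## 3 Application I — The Minimal Value

Call a realization *optimal* if $\|X-Y\|=d$. Optimal realizations are stationary and form a compact set. Call one of them *extremal* if it maximizes on this set the function

$$\Phi(X,Y):=\sum_{k=0}^{n-1}\left\{(\operatorname{tr}XY^k)^2+(\operatorname{tr}X^kY)^2\right\}. \tag{11}$$

Up to the factor $k+1$, the traces in (11) are coefficients of the polynomial $\operatorname{tr}(X+\kappa Y)^{k+1}$. By (6) they are determined by any bridge to which the realization belongs. Together with (8), this shows that if one realization belonging to a bridge is extremal, then all of them are.

**Lemma 3.1** *Suppose an extremal realization belongs to a connected bridge. Suppose that, for some $|\omega_0|<1$, the matrices $N(\omega_0)$ and $M(\omega_0)$ have a common eigenvector $u$ with $u^Tu=0$. Then one of the lists $\lambda,\mu$ is real.*

(pf): Let $\|u\|=1$ and $\kappa=(1-\omega_0)/(1+\omega_0)$, so that $\operatorname{Re}\kappa>0$. Put

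$$\xi=u^*Xu,\quad \eta=u^*Yu,\quad a=(Y-\eta)u,\quad b=(Y^T-\bar\eta)u.$$

By (6),

$$(X-\xi)u=-\kappa a,\qquad (X^T-\bar\xi)u=\kappa b. \tag{12}$$

Multiplying by $u^T$ gives $u^TXu\pm\kappa\,u^TYu=0$, so $u^TXu=u^TYu=0$. Thus $a$ and $b$ are orthogonal to the orthonormal vectors $u,\bar u$. Since $Y$ is normal, $\|a\|=\|b\|$.

*Step 1: a circle of optimal realizations.* Let $R_\theta\in O(n)$ multiply $u$ by $e^{i\theta}$, multiply $\bar u$ by $e^{-i\theta}$, and fix their orthogonal complement. Then

$$X_\theta:=R_\theta^TXR_\theta=X+(e^{i\theta}-1)Z+(e^{-i\theta}-1)\bar Z,\qquad Z=\kappa(\bar ub^T-au^*). \tag{13}$$

We have $\operatorname{tr}(ZY^T)=\kappa(\|b\|^2-\|a\|^2)=0$. So $(X_\theta,Y)$ is optimal for every $\theta$.

*Step 2: if $a,b$ are independent, then $\xi,\eta$ are real.* Put

$$x_k=u^*X^k(X-\xi)u,\qquad y_k=u^*Y^k(Y-\eta)u,\qquad \gamma(\theta)=\operatorname{Im}\left((e^{i\theta}-1)\kappa\right).$$

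Since $\operatorname{tr}(ZY^k)=\kappa(\bar y_k-y_k)$, we obtain

$$\operatorname{tr}X_\theta Y^k=\operatorname{tr}XY^k+4\gamma\operatorname{Im}y_k.$$

Interchanging $X$ and $Y$ replaces $\kappa$ by $1/\kappa$. As $\operatorname{tr}X_\theta^kY=\operatorname{tr}(X^kR_{-\theta}^TYR_{-\theta})$, the same computation gives

$$\operatorname{tr}X_\theta^kY=\operatorname{tr}X^kY-4\gamma|\kappa|^{-2}\operatorname{Im}x_k.$$

Thus $\Phi(X_\theta,Y)$ is a sum of squares of affine functions of $\gamma$, and it is largest at $\gamma=0$. But $\gamma$ takes both signs, because $\gamma'(0)=\operatorname{Re}\kappa>0$. Hence $x_k$ and $y_k$ are real for $0\le k<n$.

For an eigenvalue $\beta$ of $Y$, let $m_\beta$ be the squared norm of the component of $u$ in its eigenspace. The equations $y_k=\bar y_k$ form a Vandermonde system, which gives

$$(\beta-\eta)m_\beta=(\beta-\bar\eta)m_{\bar\beta}.$$

If $\eta$ is not real and $m_\beta>0$, then $m_\beta\ne m_{\bar\beta}$, and taking real parts yields $\operatorname{Re}\beta=\operatorname{Re}\eta$. So a nonreal $\eta$ forces $(Y+Y^T-2\operatorname{Re}\eta)u=0$, that is, $a+b=0$. In the same way, by (12), a nonreal $\xi$ forces $a-b=0$.

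*Step 3: a singular pencil.* We claim that, for some $|\varepsilon|=1$, all linear combinations of

$$G=\varepsilon(X-\xi)-\bar\varepsilon(X-\xi)^*,\qquad H=\varepsilon(Y-\eta)+\bar\varepsilon(Y-\eta)^*$$

are singular. By (12), $Hu=\varepsilon a+\bar\varepsilon b$ and $Gu=-\kappa Hu$. If $a,b$ are dependent, their equal norms allow us to choose $\varepsilon$ with $Hu=0$, and the claim follows.

Suppose $a,b$ are independent. By Step 2, $B=Y-\eta$ is real. Each $(X_\theta,Y)$ is stationary, so (13) shows that $[Z,B^T]$ equals its transpose. With $y=B^TBu=BB^Tu$ we compute

$$[Z,B^T]=\kappa\left(yu^*+\bar uy^T-aa^*-\bar bb^T\right).$$

The first two terms are transposes of each other. Hence

$$aa^*-bb^*=\bar aa^T-\bar bb^T.$$

Comparing ranges, we see that $\bar a,\bar b$ lie in the two-dimensional space $L=\operatorname{span}(a,b)$.

Since $a\ne0$, there is an eigenvector $v$ of $B$ with $v^*a\ne0$. Let $\beta$ be its eigenvalue, and choose $\varepsilon$ with $\operatorname{Re}(\varepsilon\beta)=0$. Then $v^*H=0$. Since $\xi,\eta$ are real, $H\bar u=\varepsilon\bar a+\bar\varepsilon\bar b$ and $G\bar u=-\bar\kappa H\bar u$. So both $G$ and $H$ map $\operatorname{span}(u,\bar u)$ into the one-dimensional space $L\cap v^\perp$. This proves the claim.

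*Step 4: conclusion.* Put $\ell(\omega)=i(1+\omega)\operatorname{Im}(\varepsilon\xi)+(1-\omega)\operatorname{Re}(\varepsilon\eta)$. Then

$$\tfrac12(1+\omega)G+\tfrac12(1-\omega)H=\varepsilon N(\omega)-\bar\varepsilon M(\omega)-\ell(\omega)I.$$

For $|\omega|=1$, the eigenvalues of this singular matrix are the values of $\varepsilon f-\bar\varepsilon h-\ell(w)$ on $w^{-1}(\omega)$. This holomorphic function has infinitely many zeros on the connected bridge, so it vanishes identically. At $w=\pm1$ we obtain

$$\operatorname{Im}(\varepsilon\lambda_i)=\operatorname{Im}(\varepsilon\xi),\qquad \operatorname{Re}(\varepsilon\mu_j)=\operatorname{Re}(\varepsilon\eta)\qquad\text{for all }i,j.$$

The two lists thus lie on perpendicular lines. A line through a nonreal conjugate pair is vertical, so one of the lists is real. ∎

We can now prove the main result.

**Theorem 3.1** *Suppose $\Lambda$ and $A$ are real normal matrices with eigenvalues $\lambda$ and $\mu$. Then:*

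1. *An orthogonal matrix $Q$ is stationary for $F$ if and only if $Q^T\Lambda Q+itA$ is normal for every real $t$. The stationary values of $F$ are exactly the numbers $\frac2\pi\operatorname{area}\Sigma$, where $\Sigma$ is a bridge between $\lambda$ and $\mu$.*

2. *The minimal value of $F$ is $\frac12d^2$, where*
$$d^2=\min_{\text{arrangements}}\left\{\sum_{\text{couples}}2|\alpha-\beta|^2+\sum_{\text{chains}}\ \sum_{i,j}P_{ij}\,|\lambda_i-\mu_j|^2\right\} \tag{14}$$
*and $P_{ij}$ is given by (4). This minimum is attained.*

3. *There is a least squares approximation $X$ such that $X$ and $A$ are simultaneously orthogonally similar to block diagonal matrices of the following kind. Corresponding blocks are either commuting $2\times2$ matrices, or real polynomials $g_1(U)$ and $g_2(V)$ in orthogonal matrices with $\operatorname{rank}(U-V)=1$.*

(pf): Part 1 follows from (7) and Lemmas 2.3 and 2.4. Part 3 follows from part 2 and the construction preceding (5). By (5), it remains to find an arrangement of cost at most $d^2$.

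We use induction on $n$. Choose an extremal realization and a bridge $\Sigma$ to which it belongs, so that $d^2=\frac4\pi\operatorname{area}\Sigma$.

**Case 1** ($\Sigma$ is the disjoint union of two nonempty $\tau$-invariant surfaces)

Each part is a bridge between shorter lists. By Lemmas 2.3 and 2.4, the squared distance for these lists is at most $4/\pi$ times the area of that part. Apply the induction hypothesis to both parts and combine the arrangements.

**Case 2** ($\tau$ has no fixed point on the border)

Then $\tau$ divides both fibres $w^{-1}(\pm1)$, and hence both lists, into conjugate pairs. Lemma 2.2 applies.

Outside these two cases, the component containing a fixed border point is $\tau$-invariant, and so it is all of $\Sigma$.

**Case 3** ($\Sigma$ is connected, is not a disc, and has a fixed border point)

The realization supplied by Lemma 2.5 belongs to $\Sigma$, so it is extremal. By Lemma 3.1 one list is real, and Lemma 2.2 applies again.

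**Case 4** ($\Sigma$ is a disc)

We may take $\Sigma$ to be the unit disc, with $\tau(z)=\bar z$. Then $w$ is a real Blaschke product of degree $n$. The sets $\{s_i\}=w^{-1}(1)$ and $\{t_j\}=w^{-1}(-1)$ form a node system, and the values of $f$ make it a chain. We show that this chain has cost $d^2$.

Use the weight $\rho=1/|w'|$ in Lemma 2.4. For $|\zeta|=1$ consider, as in [4],

$$k_\zeta(z)=\frac{1-\overline{w(\zeta)}\,w(z)}{1-\bar\zeta z}.$$

This function lies in $W$, with $k_\zeta^\sharp=\frac{w(z)-w(\zeta)}{z-\zeta}\,dz$. It equals $|w'(\zeta)|$ at $\zeta$ and vanishes at the other points of the same fibre. By (10), the coordinate vectors of $k_{s_i}$ and $k_{t_j}$ are eigenvectors of $X$ and $Y$ for $f(s_i)$ and $f(t_j)$.

The unitarity of $E$ shows that each of these two families is orthogonal, that $\|k_\zeta\|^2=|w'(\zeta)|$, and that $\langle k_{t_j},k_{s_i}\rangle=k_{t_j}(s_i)$. The weights in (3) are therefore

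$$\frac4{|w'(s_i)|\,|w'(t_j)|\,|s_i-t_j|^2}. \tag{15}$$

The function $(1+w)/(1-w)$ is a constant multiple of $q/p$. Its residue at $s_i$ and the residue of its reciprocal at $t_j$ give

$$P_{ij}=\frac4{w'(s_i)\,w'(t_j)\,(s_i-t_j)^2}.$$

Since $P_{ij}>0$, it equals (15). So the chain has cost $\|X-Y\|^2=\frac4\pi\operatorname{area}\Sigma=d^2$. ∎

## 4 Application II — The Wielandt-Hoffman Bound

We first decide when real matrices attain the bound $d\ge d_0$. The costs of couples and of chains of order at most $2$ do not depend on any angles, so the following criterion is finite.

**Theorem 4.1** *For real normal $\Lambda$ and $A$, the equality $d=d_0$ holds if and only if some arrangement of couples and chains of order at most $2$ has cost $d_0^2$.*

(pf): Sufficiency follows from (5). Suppose $d=d_0$, and take an arrangement attaining (14). The cost of each piece is at least the squared variation of its sublists, and these squared variations add up to at least $d_0^2$. So equality holds for each piece.

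In a chain, therefore, $P$ minimizes $\sum P_{ij}|\lambda_i-\mu_j|^2$ among all doubly stochastic matrices. Its entries are positive, so it can be perturbed in both directions on any $2\times2$ submatrix. This gives

$$\operatorname{Re}\left((\lambda_i-\lambda_k)\overline{(\mu_j-\mu_l)}\right)=0$$

for all entries of the chain. Taking $\lambda_k=\bar\lambda_i$ and $\mu_l=\bar\mu_j$, we see that one of its sublists is real. By Lemma 2.2 the chain can be replaced, at the same cost, by couples and chains of order at most $2$. ∎

The experiments in [2] suggested that $d$ can be much larger than $d_0$. The next theorem gives the exact extent.

**Theorem 4.2** *Suppose $\Lambda$ and $A$ are real and normal, and one of them has at most $r$ nonreal conjugate pairs of eigenvalues. Put $m=\min(n,2r+2)$. Then*

$$d_0\le d\le\frac{d_0}{\sqrt m\,\sin(\pi/2m)}. \tag{16}$$

*For every $n$, the upper bound with $m=n$ is attained when $\lambda$ and $\mu$ are the roots of $z^n-1$ and $z^n+1$.*

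(pf): Put $K_m=1/(m\sin^2(\pi/2m))$. We have $K_1=K_2=1$, and $K_m$ increases for $m\ge2$ because $\sin^2x/x$ increases on $(0,\pi/4]$.

Apply Lemma 2.2 with all real entries as singletons. The pairs in a polygon alternate between the lists, so its order is at most $\min(n,2r+2)$. It suffices to turn a polygon of any order $m$ into a chain whose cost is at most $K_m$ times its energy.

Attach $z_k$ to the node $\omega^k$, where $\omega=e^{i\pi/m}$. By (4), the weight between $\omega^k$ and $\omega^{k+l}$, for odd $l$, is $4/(m^2|\omega^l-1|^2)$. Write $z_k=\sum_{-m<j\le m}c_j\omega^{jk}$. Expanding a geometric sum gives

$$\sum_{l\text{ odd},\ 0<l<2m}\frac{|\omega^{jl}-1|^2}{|\omega^l-1|^2}=m|j|.$$

Parseval's identity now yields

$$\text{cost}=4\sum_j|j|\,|c_j|^2,\qquad \text{energy}=4m\sum_j\sin^2\!\left(\frac{\pi j}{2m}\right)|c_j|^2.$$

For $1\le j\le m$, the function $\sin jx/\sin x$ is nonincreasing on $(0,\pi/2j]$. Hence

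$$\frac{\sin^2(\pi j/2m)}{\sin^2(\pi/2m)}\ge\frac1{\sin^2(\pi/2j)}=jK_j\ge j.$$

This is the required comparison.

For the roots of $z^n\mp1$ we have $d_0^2=4n\sin^2(\pi/2n)$, so (16) gives $d\le2$. In any realization, $X^TY$ is orthogonal with determinant $-1$ and so has the eigenvalue $-1$. Therefore $\|X-Y\|\ge2$. ∎

**Remark** Chains of every order are needed in (14). In the last example, the piece of an arrangement that contains the eigenvalue $-1$ costs at least $4$, by the same determinant argument. Any further piece has positive cost. So an optimal arrangement is a single chain of order $n$. Since $d$ is continuous and there are finitely many ways to split the lists, the same holds for all nearby spectra.

## 5 Application III — One Conjugate Pair

We return to Case 5 of [2], in which $\Lambda$ has exactly one nonreal pair and $A$ is any real normal matrix. A common real shift does not change $d$, so we may assume that the pair is $\pm i\nu$ with $\nu>0$.

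Consider sublists $\lambda',\mu'$ of equal length and of one of the following three types. All parameters are real, and $\delta_j\ge0$.

(a) $\lambda'=(\pm i\nu)$, and $\mu'$ is any sublist of length two.

(b) $\lambda'=(a_1,\pm i\nu)$ and $\mu'=(c_0,\,c_1\pm i\delta_1)$. Put

$$\Psi=\max_{0\le x\le1}\left\{a_1(c_0x+c_1(1-x))+2\nu\delta_1\sqrt x\right\}. \tag{17}$$

(c) $\lambda'=(a_1,a_2,\pm i\nu)$ and $\mu'=(c_1\pm i\delta_1,\,c_2\pm i\delta_2)$. Put

$$\begin{aligned}\Psi=\max_{0\le x,y\le1}\Big\{&a_1(c_1x+c_2(1-x))+a_2(c_1y+c_2(1-y))\\&+2\nu\delta_2\sqrt{xy}+2\nu\delta_1\sqrt{(1-x)(1-y)}\Big\}.\end{aligned} \tag{18}$$

The functions in (17) and (18) are concave.

**Theorem 5.1** *Suppose $\Lambda$ and $A$ are real and normal, and $\pm i\nu$ is the only nonreal pair in $\lambda$. Then:*

1. *We have*
$$d(\lambda,\mu)^2=\min\left\{d(\lambda',\mu')^2+d_0(\lambda\setminus\lambda',\mu\setminus\mu')^2\right\},$$
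*where the minimum is over the $O(n^4)$ choices of types (a), (b) and (c).*

2. *For type (a), $d(\lambda',\mu')=d_0(\lambda',\mu')$. For types (b) and (c),*
$$d(\lambda',\mu')^2=\sum|\lambda_i'|^2+\sum|\mu_j'|^2-2\Psi.$$

(pf): The list $\lambda\setminus\lambda'$ is real, so by Lemma 2.2 every candidate in part 1 is attained by a direct sum. For the reverse inequality we may assume, by continuity, that the real entries of $\lambda$ are distinct. They can then occupy only the nodes $\pm1$ of a chain. In an arrangement attaining (14), the piece containing $\pm i\nu$ is consequently of type (a), (b) or (c). This proves part 1.

Type (a) is covered by Theorem 4.2 with $n=2$. For the other types we must maximize $\operatorname{tr}XY^T$.

For type (b), let $u$ and $v$ be real unit vectors along the axes of $X$ and $Y$, oriented by the skew-symmetric parts, and let $t=u^Tv$. Then

$$\operatorname{tr}XY^T=a_1(c_0t^2+c_1(1-t^2))+2\nu\delta_1t.$$

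All $t\in[-1,1]$ occur, and (17) follows.

For type (c), take $Y$ block diagonal on $\mathbb R^2\oplus\mathbb R^2$. Let $u_k=(u_k',u_k'')$ be real orthonormal eigenvectors of $X$ for $a_k$, and put $x=\|u_1'\|^2$ and $y=\|u_2'\|^2$. The symmetric parts contribute the first two terms of (18). Complementary minors of an orthogonal matrix agree up to sign, so the skew-symmetric parts contribute

$$\pm2\nu\delta_2\det(u_1',u_2')\pm2\nu\delta_1\det(u_1'',u_2'').$$

This is at most the sum of the last two terms of (18). For any $x,y$, equality is obtained by taking $u_1'\perp u_2'$ and $u_1''\perp u_2''$ and orienting the two planes suitably. ∎

The numerical example of [2] has $\lambda=(15,-3\pm12i)$ and $\mu=(-4,1\pm2i)$. After a shift by $3$ it is of type (b), with

$$\Psi=\max_{0\le x\le1}\left(72-90x+48\sqrt x\right)=\frac{392}5,$$

attained at $\sqrt x=4/15$. Hence $d^2=653-\frac{784}5=496.2$, while $d_0^2=461$. The value found in [2] by following a descent flow is thus the exact global minimum.
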